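# Approximation of Probability Functions: How Large Must a Union of Polyhedra Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**
A nonlinear chance constraint can be handled by replacing its feasible set with a union of polyhedra. We ask how many linear inequalities this takes in total. We consider a regular constraint $g\le0$ on a cube of $\mathbb R^m$ and an elliptical distribution with positive continuous density. The union must stay inside $\{g\le\varepsilon\}$ and miss at most probability $\varepsilon$ of the feasible set, where $m$ is fixed and $\varepsilon\to0$. For a ball, a single polyhedron needs of order $\varepsilon^{-(m-1)/2}$ inequalities. We show that $O(\varepsilon^{-\sqrt{2m}-1/2})$ suffice for a union, for every separable convex $C^2$ constraint. Our main result is that no constraint with a positively curved boundary point admits an exponent below $\sqrt{2m}-O(m^{3/8})$. For $C^s$ constraints, $s\ge3$, whose Hessian is nonsingular with $\nu$ negative eigenvalues, we show that the worst-case exponent is $\nu/2+(m-\nu)/s+O_s(m^{1-1/s})$.

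**Keywords** Probability functions · Unions of polyhedra · Cutting-plane models · Difference-of-convex

**Mathematics Subject Classification** 90C15 · 52A27

## 1 Introduction

A probabilistic constraint asks that $\varphi(x)=\mathbb P[g(x,\xi)\le0]$ reach a prescribed level, where $x$ is a decision and $\xi\in\mathbb R^m$ is random. In energy management, $g$ is often a difference of convex (DC) functions of $\xi$. Van Ackooij, Javal and Pérez-Aros [1] replace both components by cutting-plane models, and so arrive at functions

$$x\mapsto\mathbb P\Big[\xi\in\bigcup_{j=1}^{\ell}M_j(x)\Big],\qquad M_j(x)=\{z:A_j(x)z\le b_j(x)\},\tag{1}$$

for which they give subgradient formulæ. If $A_j$ has $p_j$ rows, we call $N=\sum_jp_j$ the *size* of the union. It is the cost of intersecting the polyhedra with one ray of the spherical-radial decomposition [1, Remark 4.2].

Nothing forces the union in (1) to come from a DC decomposition. It is therefore natural to ask for the smallest union of a given accuracy. Even for a convex constraint, it is in general not a single polyhedron.

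*Example 1.1* Let $m$ be even and split $z=(z',z'')$ into halves. The unit ball is the union, over $y\in[0,1]$, of the sets $\{\|z'\|^2\le y,\ \|z''\|^2\le1-y\}$. Restrict $y$ to multiples of $\varepsilon$, and replace each quadratic by $O(\varepsilon^{-m/4})$ cuts. This gives accuracy $O(\varepsilon)$ with size $O(\varepsilon^{-1-m/4})$. For $m\ge8$, this exponent is smaller than $(m-1)/2$.

Approximation by one polyhedron is well understood. The exponent $(m-1)/2$ is sufficient for convex bodies [3], and necessary for smooth positively curved ones, even in volume [4]. Later work treats the total number of faces [5], Gaussian measure [6] and high dimensions [7]. Far smaller descriptions exist if auxiliary variables are allowed [8, 9], but projections of polyhedra are not given in the form (1). Consistency of approximations inside probability functions is studied in [2]. We know of no published determination of the exponent for unions.

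Consider the exponent $\kappa$ in the least size $\varepsilon^{-\kappa}$ of an $\varepsilon$-model (Definition 2.1). Under the standing assumptions of Section 2, we prove the following.

- For separable convex constraints, $\kappa\le\sqrt{2m}+\frac12$. For every constraint with a positively curved boundary point, $\kappa\ge\sqrt{2m}-42m^{3/8}$. When both hypotheses hold, we also obtain the trade-off between $\ell$ and $\max_jp_j$, asymptotically in $m$ (Theorem 4.1).
- For $C^s$ constraints with nonsingular Hessian, each concave direction contributes $1/2$ to the worst-case exponent and each convex direction only $1/s$, up to a total error $O_s(m^{1-1/s})$ (Theorem 4.2).

The main difficulty is the lower bound with the constant $\sqrt2$, since it must hold for arbitrary polyhedra.

Several ideas are borrowed. Guessing the values of blocks, as in Example 1.1, is the classical construction of depth-three Boolean circuits, for which square-root lower bounds are known [10, 11]. The bodies of Section 3.1 are versions of Macbeath regions and their polars, as used in [5]. The packing argument uses Minty's parametrization [14], and the sampling step resembles channel simulation [15]. Lemma 4.1 is a quantitative midpoint argument in the spirit of [12]. Local Taylor expansions and the counting of bump functions are standard tools, see, e.g., [13].

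Section 2 fixes the setting. Section 3 bounds how much of a curved boundary one polyhedron can follow. Section 4 treats unions, and Section 5 returns to the reservoir constraints of [1].

We write $|\cdot|$ for volume, $\#$ for cardinality, $\mathbb B$ for the Euclidean unit ball and $D^\circ$ for the polar of $D$. The constants $c,C>0$ may change from line to line. They never depend on the accuracy or on the polyhedra.

## 2 Background Material

### 2.1 Elliptical distributions and polyhedral models

Let $m\ge3$ and let $Z\subset\mathbb R^m$ be a closed cube, to which the uncertainty is restricted. Let $\xi$ be elliptically distributed with a positive continuous generator. We only use that its density lies between two positive constants on $Z$. The decision $x$ is fixed and omitted until Remark 4.1.

**Assumption 1** The function $g$ is $C^2$ near $Z$, vanishes at some interior point of $Z$, and has nonzero gradient on $Z\cap\{g=0\}$.

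Put $M=\{z\in Z:g(z)\le0\}$.

**Definition 2.1** A union of polyhedra $U=\bigcup_jM_j$ is an *$\varepsilon$-model* of $g$ if

$$U\subseteq\{z\in Z:g(z)\le\varepsilon\}\qquad\text{and}\qquad\mathbb P[\xi\in M\setminus U]\le\varepsilon .$$

It is *safe* if $U\subseteq M$. We let $N_g(\varepsilon)$ be the least size of an $\varepsilon$-model. The lower and upper limits of $\log N_g(\varepsilon)/\log(1/\varepsilon)$ as $\varepsilon\to0$ are denoted by $\underline\kappa(g)$ and $\overline\kappa(g)$.

Our constructions are safe, and our lower bounds hold for all $\varepsilon$-models.

**Lemma 2.1** *Under Assumption 1, there are constants $c,C$ such that, for small $\varepsilon$:*

i) *if $\{z\in Z:g\le-c\varepsilon\}\subseteq U\subseteq M$, then $U$ is a safe $\varepsilon$-model;*

ii) *if $Z_0\subseteq Z$ is a fixed cube centred at a zero of $g$, and $\delta=C\varepsilon$, then every $\varepsilon$-model satisfies $\sum_j|M_j\cap Z_0\cap\{g\ge-\delta\}|\ge c\delta$.*

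*Proof* By the implicit function theorem, $|Z\cap\{|g|\le\delta\}|=O(\delta)$, which gives i). For the same reason, $Z_0\cap\{-\delta\le g\le0\}$ has volume at least a constant times $\delta$. An $\varepsilon$-model misses a part of it of volume $O(\varepsilon)$, which gives ii). □

### 2.2 Convexity and entropy

We use three standard geometric facts.

- A symmetric convex body $D\subset\mathbb R^n$ contains a centred ellipsoid $\mathcal E$ with $D\subseteq\sqrt n\,\mathcal E$ (John's theorem, see [18]).
- A pointed polyhedral cone can be triangulated into simplicial cones spanned by its extreme rays [17].
- Half-spaces cut at most $Ck^m$ different subsets out of $k$ points of $\mathbb R^m$ [18].

We write $H$ for the entropy and $I$ for the mutual information of finitely valued random variables [16]. For positive weights $\pi$, Jensen's inequality gives

$$H(Y)\le\mathbb E\log\frac1{\pi(Y)}+\log\sum_y\pi(y).\tag{2}$$

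Since $I(Y;A)\le I(A;B)+H(Y|B)$, we also have

$$I(A;B)\ge H(Y)-H(Y|A)-H(Y|B).\tag{3}$$

Both inequalities hold conditionally as well.

## 3 One Polyhedron near a Curved Boundary

Throughout this section, $h$ is $C^2$ with positive definite Hessian on a closed cube $Z_0$.

**Definition 3.1** A pair $\alpha\ge0$, $\beta\ge1$ is *attainable* if, for arbitrarily small $\delta$, there is a polytope $K\subseteq\{z\in Z_0:h\le\delta\}$ with $p\le\delta^{-\alpha}$ facets such that $X=K\cap\{h\ge-\delta\}$ has volume at least $\delta^\beta$.

We will show that $\alpha\beta$ is then at least about $m/2$, provided $\beta$ is small compared with $m$. The idea is as follows. Every cutting plane of $h-\delta$ is a nonnegative combination of facet inequalities of $K$. If $X$ is large, the terms of this combination lie near a subspace of small dimension, at most scales. A few facets then locate the point where the cut was taken. Each of them thus carries much information, and so there must be many facets.

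Fix an attainable pair and an integer $q\ge2$. Constants may depend on $m,h,q,\alpha,\beta$. After rescaling, $Z_0=[0,1]^m$. After enlarging $\delta$ by a bounded factor, $\delta=R^{-2q^3}$ for a large integer $R$. We then have $p\le C\delta^{-\alpha}$ and $|X|\ge c\delta^\beta$. Put

$$n=m+1,\qquad L=\log R,\qquad \Lambda=\log(1/\delta)=2q^3L .$$

### 3.1 Cells and their convex bodies

Identify an affine function $a$ with a vector of $\mathbb R^n$ through $a(z)=\langle a,\hat z\rangle$, where $\hat z=(1,z)$. For $w\in X$ let

$$t_w(z)=\delta-h(w)-\langle\nabla h(w),z-w\rangle .$$

This is $\delta-h(z)$ plus a term between $c\|z-w\|^2$ and $C\|z-w\|^2$. Hence, for $w,w'\in X$,

$$0\le t_{w'}\le C\big(t_w+\|w-w'\|^2\big)\ \text{ on }K,\qquad t_w(w)\le2\delta .\tag{4}$$

For $0\le i\le q^3$ put $r_i=R^{-i}$, so that $r_i^2\ge\delta$. The grid of side $r_i$ divides $X$ into *cells of level $i$*, null sets being discarded. These partitions are nested, and $X$ is the only cell of level $0$. In each cell $Q$ of level $i$ choose a point $w_Q$, and define

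$$t_Q=t_{w_Q}+r_i^2,\qquad D_Q=\{a:|a|\le t_Q\text{ on }K\},\qquad P_Q=r_i^2D_Q^\circ .$$

Since $K$ has interior points, $D_Q$ and $P_Q$ are symmetric convex bodies in $\mathbb R^n$. Choose a linear map $T_Q$ with $\mathbb B\subseteq T_QD_Q\subseteq\sqrt n\,\mathbb B$.

**Lemma 3.1**

i) *If $Q'\subseteq Q$ is a cell of a later level, then $D_{Q'}\subseteq CD_Q$ and $P_{Q'}\subseteq CP_Q$.*

ii) *If $w\in Q$, then $\hat w\in CP_Q$, and every $a$ with $0\le a\le t_w+\delta$ on $K$ lies in $CD_Q$. Moreover $|Q|\le C|P_Q|$.*

iii) *If $Q,Q'$ have level $i$, $a\in D_Q$ and $e\in P_{Q'}$, then $|\langle a,e\rangle|\le C(r_i^2+\|w_Q-w_{Q'}\|^2)$.*

iv) *$|P_X|\le C$ and $|D_X|\le C/|X|$.*

*Proof* i) If the levels are $i<i'$, then (4) gives $t_{Q'}\le Ct_Q$ and $t_Q\le C(r_i/r_{i'})^2t_{Q'}$ on $K$. Take polars in the inclusion given by the second inequality.

ii) By (4), $t_Q(w)\le Cr_i^2$, and $t_w+\delta\le Ct_Q$ on $K$. This gives the first two claims. The body $CP_Q$ then contains $\{\lambda\hat w:0\le\lambda\le1,\ w\in Q\}$, whose volume is $|Q|/n$.

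iii) By (4), $D_Q\subseteq C(1+\|w_Q-w_{Q'}\|^2/r_i^2)D_{Q'}$.

iv) Since $t_X\ge1$ on $K$, we have $D_X\supseteq c\mathbb B$. Finally, $|D_X||P_X|\le C$ by John's theorem, and ii) applies. □

### 3.2 A packing estimate

For cells $Q'\subseteq Q$ of levels $i'>i$, put $\tau=r_i/r_{i'}$ and

$$J(Q',Q)=\frac{|D_Q+\tau D_{Q'}|}{|D_Q|}\ge1 .$$

This is large when $D_{Q'}$ fails, in many directions, to be $\tau$ times smaller than $D_Q$.

**Lemma 3.2**

i) *Let $\eta>0$ and $a_1,\dots,a_k\in D_{Q'}$, with $a_l\notin\operatorname{span}(a_1,\dots,a_{l-1})+\eta D_Q$ for each $l$. Then $J(Q',Q)\ge c(\tau\eta)^k$.*

ii) *Summing over the cells $Q'\subseteq Q$ of level $i'$,*

$$\sum_{Q'}J(Q',Q)^2|P_{Q'}|\le C|P_Q|,\qquad\sum_{Q'}|D_{Q'}|\le C|D_Q| .$$

*Proof* Write $T=T_Q$.

i) Each $Ta_l$ is at distance more than $\eta$ from the span of its predecessors. The body $T(D_Q+\tau D_{Q'})$ contains the vectors $\pm\tau Ta_l$ and the unit ball of their orthogonal complement. Its volume is therefore at least $c(\tau\eta)^k$.

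ii) Let $T^*=r_i^{-2}T^{-\mathsf T}$. Then $T^*P_Q=(TD_Q)^\circ$ and $T^*P_{Q'}=\tau^{-2}(TD_{Q'})^\circ$. For a small constant $\eta$, consider

$$\Omega_{Q'}=T(t_{Q'}+\eta D_{Q'})-T^*(\hat w_{Q'}+\eta P_{Q'}).$$

By Lemma 3.1, these sets lie in $C\mathbb B$. We claim that they have bounded overlap.

Suppose that $\Omega_{Q'}$ meets $\Omega_{Q''}$, and write $w'=w_{Q'}$, $w''=w_{Q''}$. Then $Ta=T^*e$ for some

$$a\in t_{Q'}-t_{Q''}+\eta(D_{Q'}+D_{Q''}),\qquad e\in\hat w'-\hat w''+\eta(P_{Q'}+P_{Q''}).$$

Hence $\langle a,e\rangle=r_i^2\|Ta\|^2\ge0$. On the other hand,

$$\langle t_{Q'}-t_{Q''},\hat w'-\hat w''\rangle=-\langle\nabla h(w')-\nabla h(w''),w'-w''\rangle\le-c\|w'-w''\|^2 .$$

We have $t_{Q'}\in D_{Q'}$ and $\hat w'\in CP_{Q'}$, and likewise for $Q''$. By Lemma 3.1 iii), the remaining terms of $\langle a,e\rangle$ therefore add up to at most $C\eta(r_{i'}^2+\|w'-w''\|^2)$. For small $\eta$ this forces $\|w'-w''\|\le r_{i'}$, which proves the claim. Thus $\sum_{Q'}|\Omega_{Q'}|\le C$.

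Let $s_1,\dots,s_n$ be the semi-axes of a John ellipsoid of $TD_{Q'}$. Up to constant factors,

$$\frac{|D_{Q'}|}{|D_Q|}\asymp\prod_ls_l,\qquad\frac{|P_{Q'}|}{|P_Q|}\asymp\prod_l\frac1{\tau^2s_l},\qquad J(Q',Q)\asymp\prod_l\max\{1,\tau s_l\}.$$

Both estimates now follow from

$$|\Omega_{Q'}|\ge c\prod_l\max\Big\{s_l,\frac1{\tau^2s_l}\Big\}=c\prod_l\frac{\max\{1,\tau s_l\}^2}{\tau^2s_l}.\qquad\square$$

From now on, $w$ is uniformly distributed on $X$, and $Q_i$ is its cell of level $i$.

**Corollary 3.1** *For levels $0=i_0<\dots<i_k$, and for every level $i$,*

$$\mathbb E\prod_{l=1}^kJ(Q_{i_l},Q_{i_{l-1}})^2\le C\delta^{-\beta},\qquad\sum_{l=1}^k\mathbb E\log J(Q_{i_l},Q_{i_{l-1}})\le\frac{\beta\Lambda}2+C,\tag{5}$$

$$\mathbb E\log\frac{|D_{Q_i}|}{|Q_i|}\le2\beta\Lambda+C .\tag{6}$$

*Proof* A cell $Q$ has probability $|Q|/|X|\le C\delta^{-\beta}|P_Q|$. Iterating Lemma 3.2 ii) and using $|P_X|\le C$ gives the first bound. Similarly, $\mathbb E(|D_{Q_i}|/|Q_i|)\le C|D_X|/|X|\le C\delta^{-2\beta}$. Jensen's inequality gives the logarithmic bounds. □

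### 3.3 Decomposing a random cutting plane

Write $K=\{f_1\ge0,\dots,f_p\ge0\}$ with affine $f_u$. By Farkas' lemma, the $f_u$ generate the pointed cone of all affine functions that are nonnegative on $K$. Fix a triangulation of this cone by its extreme rays, and order the generators of each simplicial cone.

Let $\mu$ be uniform on $[0,1]$ and independent of $w$, and put $a=t_w+\mu\delta$. The map $(w,\mu)\mapsto a$ is injective, with Jacobian $\delta\det\nabla^2h(w)$ in absolute value. Therefore

$$\text{given }Q_i=Q,\text{ the density of }a\text{ is at most }C/(\delta|Q|).\tag{7}$$

Almost surely, $a$ is interior to one simplicial cone. This gives a decomposition

$$a=a_1+\dots+a_n,\qquad a_l\text{ a positive multiple of }f_{v_l}.$$

Since $0\le a_l\le a$ on $K$, Lemma 3.1 ii) shows that

$$a_l\in CD_{Q_i}\quad\text{for all }l\text{ and }i.\tag{8}$$

For a cell $Q$, let $f_u^Q$ be the positive multiple of $f_u$ on the boundary of $D_Q$. A single scale already gives the right order of magnitude.

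**Proposition 3.1** *Every attainable pair satisfies $\beta(8\alpha+10)\ge m-3$.*

*Proof* Let $Q=Q_{q^3}$. By (5), $J(Q,X)^2\le C\delta^{-\beta}$ with probability at least $1/2$. On this event, choose vectors $f_u^Q$ for as long as possible, each outside $V+\delta^{1/4}D_X$, where $V$ is the span of those already chosen. By Lemma 3.2 i), with $\tau=\delta^{-1/2}$, at most $2\beta$ are chosen when $\delta$ is small.

For the final $V$, (8) gives $a\in(V+C\delta^{1/4}D_X)\cap CD_X$. This set has volume at most $C\delta^{(n-2\beta)/4}|D_X|$, and there are at most $Cp^{2\beta}$ possible spaces $V$. By (7) and Lemma 3.1 iv),

$$\tfrac12\le C\,\delta^{-2\alpha\beta}\,\delta^{(n-2\beta)/4}\,\delta^{-\beta}\,\delta^{-1-\beta}.$$

Let $\delta\to0$. □

To obtain the sharp constant, we must add up the information gained at different scales. The next lemma shows that a subspace which approximately contains many more terms $a_l$ than its dimension is informative about $w$.

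**Lemma 3.3** *Let $i<q^3$ and fix a constant $C_1$. Let a set $F\subseteq\{1,\dots,n\}$ and a subspace $V\subseteq\mathbb R^n$ be finitely valued functions of $(w,\mu)$, with $a_l\in V+C_1R^{-1}D_{Q_i}$ for all $l\in F$. Then, for small $\delta$,*

$$I(V;Q_{i+1}\,|\,Q_i)\ge L\big(\mathbb E\,\#F-\mathbb E\dim V-8\beta q^3\big).$$

*Proof* Put

$$y=\sum_{l\in F}a_l+R^{-1}\sum_{l\notin F}a_l .$$

Given $Q_i=Q$, tile $\mathbb R^n$ by the preimages under $T_Q$ of the grid cubes of side $1/R$. Each tile has volume at most $CR^{-n}|D_Q|$. Let $Y$ be the tile containing $y$. We estimate the three entropies in (3).

For a fixed value $F_0$ of $F$, the map $a\mapsto y$ sends each simplicial cone linearly onto itself, with determinant $R^{\#F_0-n}$. These cones have disjoint interiors. The preimage of a tile therefore has volume at most $CR^{-\#F_0}|D_Q|$. By (7), for every tile $Y_0$,

$$\mathbb P[F=F_0,\ Y=Y_0\,|\,Q_i=Q]\le CR^{-\#F_0}\frac{|D_Q|}{\delta|Q|}.$$

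Using (6) and $H(F)\le n\log2$, we obtain

$$H(Y|Q_i)\ge L\,\mathbb E\,\#F-(2\beta+1)\Lambda-C .$$

By (8) and the hypothesis, $y\in(V+CR^{-1}D_{Q_i})\cap CD_{Q_i}$. This set meets at most $CR^{\dim V}$ tiles, so

$$H(Y|V,Q_i)\le L\,\mathbb E\dim V+C .$$

By (8) again, $y\in CD_{Q_{i+1}}$. Every tile meeting this body lies in $C(D_{Q_{i+1}}+R^{-1}D_{Q_i})$, so there are at most $CJ(Q_{i+1},Q_i)$ of them. By (5),

$$H(Y|Q_{i+1})\le\beta\Lambda/2+C .$$

Apply (3) conditionally on $Q_i$. Since $\beta\ge1$, the error terms add up to at most $4\beta\Lambda=8\beta q^3L$ for small $\delta$. □

### 3.4 Adding up the scales: the main estimate

Let $v=v_l$, where $l$ is uniform on $\{1,\dots,n\}$ and independent of $(w,\mu)$. For levels $j\ge q^2$ define

$$I_j=H(v|Q_{j-q^2})-H(v|Q_j),\qquad k_j=\frac{\mathbb E\log J(Q_j,Q_{j-q})}{(q-1)L},\qquad\Gamma=(q^2-q)L .$$

Summing over the multiples $j$ of $q$, (5) gives

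$$\sum_jk_j\le\frac{\beta q^3}{q-1}+o(1),\tag{9}$$

where $o(1)$ refers to $\delta\to0$.

**Lemma 3.4** *For fixed $S>0$ and every multiple $j$ of $q$ with $q^2\le j\le q^3$,*

$$\frac{I_j}\Gamma\ge S\Big(1-\frac{9\beta q^3}n\Big)-\frac{k_jS^2}{4n}-o(1).$$

*Proof* *Step 1: sampling facets.* For each cell $Q$ of level $j-q^2$, draw indices $u_1,u_2,\dots$ from the law of $v$ given $Q$, independently of each other and of everything else.

Let $Q'\subseteq Q$ have level $j$, and let $Q''$ be the cell of level $j-q$ containing it. Say that a subspace $V$ *captures* $u$ if $f_u^{Q'}\in V+R^{-1}D_{Q''}$. Start from $V_0=\{0\}$. If $V_{d-1}$ captures $u_d$, put $V_d=V_{d-1}$. Otherwise *accept* the draw, and put $V_d=V_{d-1}+\mathbb Rf_{u_d}^{Q'}$.

The number $k(Q')$ of accepted draws is at most $n$. Lemma 3.2 i) gives $J(Q',Q'')\ge cR^{(q-1)k(Q')}$. Hence, whatever the draws,

$$\mathbb E\,k(Q_j)\le k_j+o(1)\le\beta q^3+o(1).\tag{10}$$

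Let $W(Q',u)$ be the least $d\ge0$ for which $V_d$ captures $u$. Writing $\mathbf E$ and $\mathbf P$ for averages over the draws,

$$\sum_u\mathbb P[v=u\,|\,Q]\ \mathbf EW(Q',u)=\sum_{d\ge0}\mathbf P[u_{d+1}\text{ is accepted}]\le n .$$

Put $W=W(Q_j,v)$, and let $\pi_i(u)=\mathbb P[v=u\,|\,Q_i]$. The last bound gives

$$\mathbf E\,\mathbb E\Big[(1+W)\frac{\pi_{j-q^2}(v)}{\pi_j(v)}\Big]\le n+1 .$$

Since $I_j=\mathbb E\log(\pi_j(v)/\pi_{j-q^2}(v))$, Jensen's inequality allows us to fix the draws so that

$$\mathbb E\log(1+W)\le I_j+\log(n+1).\tag{11}$$

*Step 2: early subspaces capture few terms.* Let $d_1<d_2<\dots$ be the positions of the draws accepted for $Q_j$, and put $\sigma_b=\log(1+d_b)/\Gamma$. For $\sigma\in[0,S]$, let $V$ be the span of the accepted vectors with $\sigma_b\le\sigma$. Let $F$ be the set of those $l$ for which $V$ captures $v_l$. Then

$$\mathbb E\,\#F=n\,\mathbb P[\log(1+W)\le\sigma\Gamma].$$

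Given $Q_{j-q^2}$, the space $V$ is determined by the set $\{d_b:\sigma_b\le\sigma\}$. Give such a set the weight $\prod_b(1+d_b)^{-1}$. These weights add up to at most $(1+S\Gamma)^n$, so (2) yields

$$H(V|Q_{j-q^2})\le\Gamma\,\mathbb E\sum_b\sigma_b\mathbf 1_{\{\sigma_b\le\sigma\}}+n\log(1+S\Gamma).$$

On the other hand, by (8) and Lemma 3.1 i), the pair $F,V$ satisfies the hypothesis of Lemma 3.3 at each level $i=j-q^2,\dots,j-q-1$. By the chain rule and (10),

$$H(V|Q_{j-q^2})\ge\sum_iI(V;Q_{i+1}|Q_i)\ge\Gamma\big(\mathbb E\,\#F-9\beta q^3-o(1)\big).$$

Therefore, uniformly in $\sigma\in[0,S]$,

$$n\,\mathbb P[\log(1+W)\le\sigma\Gamma]\le\mathbb E\sum_b\sigma_b\mathbf 1_{\{\sigma_b\le\sigma\}}+9\beta q^3+o(1).$$

*Step 3: integration.* Integrate over $\sigma\in[0,S]$. Each accepted draw contributes $\sigma_b(S-\sigma_b)_+\le S^2/4$. By (10),

$$\frac{\mathbb E\log(1+W)}\Gamma\ge\int_0^S\mathbb P[\log(1+W)>\sigma\Gamma]\,d\sigma\ge S-\frac{k_jS^2}{4n}-\frac{9\beta q^3S}n-o(1).$$

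Combine this with (11). □

**Theorem 3.1** *Let $h$ be $C^2$ with positive definite Hessian on a closed cube of $\mathbb R^m$. Every attainable pair satisfies*

$$\alpha\beta\ge\frac m2\Big(1-26\,(\beta/m)^{1/4}\Big).$$

*Proof* Put $\zeta=(\beta/m)^{1/4}$. We may assume $\zeta<1/26$, and we choose $q=\lfloor1/\zeta\rfloor$. Let

$$\gamma=(1-1/q)^2(1-9\beta q^3/n).$$

Since $1/q\le2\zeta$ and $\beta q^3/n\le\zeta$, we have $\gamma>0$ and $\gamma^2\ge1-26\zeta$.

Sum Lemma 3.4 over the $q^2-q$ levels $j=q^2+q,\ q^2+2q,\dots,q^3$. They form $q$ classes modulo $q^2$. In each class, the $I_j$ telescope to at most $H(v)\le\log p\le\alpha\Lambda+C$. Using (9) and $\Gamma/(q\Lambda)=(q-1)/(2q^3)$, and letting $\delta\to0$, we get

$$\alpha\ge\frac{\gamma S}2-\frac{\beta S^2}{8n}.$$

The choice $S=2n\gamma/\beta$ gives $\alpha\beta\ge n\gamma^2/2$. □

## 4 Unions of Polyhedra

We first extend Example 1.1 to DC functions whose convex part is a sum of terms with few variables each.

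**Proposition 4.1** *On a cube of side $\rho$, let $g=h_1+\dots+h_k-h_0$, where the $h_b$ are convex and $C^2$, with values and Hessians bounded by $B$. Suppose that $h_0$ depends on $\nu$ coordinates, and each other $h_b$ on at most $D$. For $0<\eta<1$ there is a union $U$ of polyhedra in this cube with*

$$\{g\le-2k\eta\}\subseteq U\subseteq\{g\le0\},\qquad\ell\le C\eta^{1-k}(1+\rho/\sqrt\eta)^\nu,\qquad p_j\le C(1+\rho/\sqrt\eta)^D .$$

*The constant $C$ depends only on $m,k,B$.*

*Proof* Let $\check h_b$ be the maximum of the tangent planes of $h_b$ on a grid of mesh $c\sqrt\eta$ in its own variables, so that $h_b-\eta\le\check h_b\le h_b$. Take one polyhedron for each plane $\lambda$ of $\check h_0$ and each choice of $y_1,\dots,y_{k-1}\in\eta\mathbb Z\cap[-B-1,B+1]$. It consists of the points of the cube with

$$\check h_b\le y_b\quad(1\le b<k),\qquad\check h_k+\sum_{b=1}^{k-1}y_b+k\eta\le\lambda .$$

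At such a point, $\sum_{b\ge1}h_b\le\lambda\le h_0$. Conversely, let $g(z)\le-2k\eta$. Choose $\lambda$ active at $z$, and round each $\check h_b(z)$ up to obtain $y_b$. The left side of the last inequality is then at most

$$\sum_{b\ge1}h_b(z)+(2k-1)\eta\le h_0(z)-\eta\le\lambda(z).$$

The counts are immediate. □

*Remark 4.1* Suppose that the $h_b$ are jointly $C^2$ in $z$ and in a decision $x$ from a compact set. The grids and the values $y_b$ can be chosen independently of $x$. The construction then has the form (1), with continuously differentiable $A_j$ and $b_j$. If $\nabla_zg\ne0$ wherever $g=0$, the error in probability on the cube is $O(\eta)$, uniformly in $x$.

We say that $g$ has a *positively curved point* if, at some zero $z_0\in\operatorname{int}Z$, its Hessian is positive definite on $\nabla g(z_0)^\perp$. This always holds when $M\subset\operatorname{int}Z$: take a point of $M$ farthest from the origin.

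**Theorem 4.1** *Let $g$ satisfy Assumption 1, and let $k\ge1$ be an integer.*

i) *If $g$ is a sum of convex functions of one coordinate each, it has safe $\varepsilon$-models with $\ell=O(\varepsilon^{1-k})$ and $\max_jp_j=O(\varepsilon^{-\lceil m/k\rceil/2})$. In particular,*

$$\overline\kappa(g)\le\sqrt{2m}+\tfrac12 .$$

ii) *Let $g$ have a positively curved point. If $\varepsilon$-models with $\ell=O(\varepsilon^{1-k})$ and $\max_jp_j=O(\varepsilon^{-\alpha})$ exist along a sequence $\varepsilon\to0$, then $\alpha\ge\frac m{2k}\big(1-26(k/m)^{1/4}\big)$. Moreover,*

$$\underline\kappa(g)\ge\max\Big\{\sqrt{2m}-42\,m^{3/8},\ \sqrt{(m-3)/2}-\tfrac94\Big\}.$$

*Proof* i) Split the coordinates into $k$ blocks of at most $\lceil m/k\rceil$ elements. Apply Proposition 4.1 with $h_0=0$, and then Lemma 2.1 i). For $k=\lceil\sqrt{m/2}\rceil$ we have $k-1+\lceil m/k\rceil/2\le\sqrt{2m}+\frac12$.

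ii) For large $\lambda$, the function $h=e^{\lambda g}-1$ has positive definite Hessian on a small cube $Z_0$ centred at $z_0$. Consider an $\varepsilon$-model, and put $\delta=C\varepsilon$. The polytopes $K_j=M_j\cap Z_0$ lie in $\{h\le\delta\}$ and have at most $p_j+2m$ facets. By Lemma 2.1 ii), the sets $X_j=K_j\cap\{h\ge-\delta\}$ satisfy $\sum_j|X_j|\ge c\delta$.

If $\ell=O(\varepsilon^{1-k})$, some $|X_j|$ is at least $c\delta^k$. Every pair strictly larger than $(\alpha,k)$ is then attainable, and Theorem 3.1 gives the first claim.

Now let $\kappa=\underline\kappa(g)$, which we may assume finite, and take a sequence of models with $N=\delta^{-\kappa+o(1)}$. In each of them, some $j$ has $|X_j|/p_j\ge c\delta/N$. Since $|X_j|\le C\delta$ and $1\le p_j\le N$, along a subsequence we have

$$p_j=\delta^{-\alpha+o(1)},\qquad|X_j|=\delta^{\beta+o(1)},\qquad\alpha\ge0,\quad\beta\ge1,\quad\alpha+\beta\le\kappa+1 .$$

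All strictly larger pairs are attainable. By continuity, Proposition 3.1 and Theorem 3.1 apply to $(\alpha,\beta)$. The former gives

$$\kappa+\tfrac94\ge2\sqrt{\beta(\alpha+\tfrac54)}\ge\sqrt{(m-3)/2}.$$

For the other bound we may assume $\kappa+1\le\sqrt{2m}$, so that $\beta\le\sqrt{2m}$. Then

$$(\kappa+1)^2\ge4\alpha\beta\ge2m\big(1-26(2/m)^{1/8}\big),$$

which implies $\kappa+1\ge\sqrt{2m}-41m^{3/8}$. □

Under both hypotheses, the exponent is thus $(1+o(1))\sqrt{2m}$ as $m\to\infty$. The trade-off is asymptotically sharp whenever $k=o(m)$.

We turn to constraints that are neither convex nor separable. Concave directions limit what any convex piece can cover.

**Lemma 4.1** *Let Assumption 1 hold, and let the Hessian of $g$ have $\nu$ negative eigenvalues at a zero $z_0\in\operatorname{int}Z$. Put $d=\max\{\nu-1,0\}$. There is a cube $Z_0\subseteq Z$ centred at $z_0$ such that, for small $\delta$, every convex $K\subseteq\{g\le\delta\}$ and every ball $B_\rho$ of radius $\rho$,*

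$$|K\cap Z_0\cap B_\rho\cap\{g\ge-\delta\}|\le C\delta^{1+d/2}\rho^{m-1-d}.$$

*Proof* The Hessian is negative definite on a $d$-dimensional subspace $V\subseteq\nabla g(z_0)^\perp$. For large $\lambda$ and small $Z_0$, the function $1-e^{-\lambda g}$ is uniformly strongly concave on the slices of $Z_0$ parallel to $V+\mathbb R\nabla g(z_0)$.

Let $z,z'$ be points of our set in the same slice. Their midpoint lies in $K$, and hence $-C\delta+c\|z-z'\|^2\le C\delta$. Each slice of the set therefore has diameter at most $C\sqrt\delta$. It also meets each line parallel to $\nabla g(z_0)$ in length at most $C\delta$, so its $(d+1)$-dimensional volume is at most $C\delta^{1+d/2}$. Integrate over the slices. □

**Theorem 4.2** *Let $s\ge3$ be an integer, and let $g\in C^s$ satisfy Assumption 1. Suppose that its Hessian is nonsingular on $Z$, with $\nu$ negative eigenvalues. Put $\kappa_s=\nu/2+(m-\nu)/s$.*

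i) *For small $\varepsilon$,*

$$c\,\varepsilon^{-(\nu-1)/2}\le N_g(\varepsilon)\le C\,\varepsilon^{-\kappa_s-C_sm^{1-1/s}},$$

*where $C_s$ depends only on $s$. The upper bound is attained by safe models, and holds uniformly on a $C^s$ neighbourhood of $g$.*

ii) *Every $C^s$ neighbourhood of $g$ contains, for each sufficiently small $\varepsilon$, a function $\tilde g$ with $N_{\tilde g}(\varepsilon)\ge\varepsilon^{1-\kappa_s}$.*

*Proof* i) The lower bound follows from Lemma 2.1 ii) and Lemma 4.1, with a fixed ball containing $Z_0$.

For the upper bound, put $\eta=c\varepsilon$ and $\rho=\eta^{1/s}$. Tile $Z$ by $O(\rho^{-m})$ cubes of side at most $\rho$. On a tile, the Taylor polynomial $G$ of degree $s-1$ at the centre satisfies $|g-G|\le C\eta$. Choose affine coordinates $y$ around the centre, of bounded distortion, in which the quadratic part of $G$ is $\sum_{i>\nu}y_i^2-\sum_{i\le\nu}y_i^2$. With $h_0=2\sum_{i\le\nu}y_i^2$, the polynomial $G+h_0$ has quadratic part $\|y\|^2$.

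Split the coordinates into $r=\lceil m^{1/s}\rceil$ groups of at most $\lceil m/r\rceil$ elements. We write $G+h_0=\sum_bh_b$, with one term for each of the $k=r^{s-1}$ ordered $(s-1)$-tuples of groups. Each monomial of degree other than two goes to one tuple containing all its variables. Each $y_i^2$ is shared equally among the tuples containing $y_i$.

Then $h_b$ depends on at most $D=(s-1)\lceil m/r\rceil$ variables. In these variables, its Hessian is at least $2/k-C\rho$ times the identity on a $y$-cube of side $C\rho$ containing the tile. So $h_b$ is convex there when $\varepsilon$ is small.

Apply Proposition 4.1 to $G+C\eta$, intersect with the tile, and take the union over all tiles. By Lemma 2.1 i), the result is a safe $\varepsilon$-model. Its size is at most

$$C\rho^{-m}\,\eta^{1-k}\,(\rho/\sqrt\eta)^\nu\,\eta^{-D/2}=C\eta^{-\kappa_s-(k-1)-D/2},$$

and $k+D/2\le C_sm^{1-1/s}$. All constants are stable under small $C^s$ perturbations of $g$.

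ii) Take $Z_0$ and $d$ from Lemma 4.1. Put $\delta=A\varepsilon$ and $\rho=(\delta/\gamma)^{1/s}$, for a large constant $A$ and a small constant $\gamma$. Choose at least $c\rho^{1-m}$ zeros $z_i$ of $g$ such that the balls $z_i+3\rho\mathbb B$ are disjoint and lie in $Z_0$. Let $\psi\ge0$ be smooth, equal to $1$ on $2\mathbb B$ and zero outside $3\mathbb B$. For $\omega_i\in\{0,1\}$, set

$$g_\omega=g+4\delta\sum_i\omega_i\,\psi\big((\cdot-z_i)/\rho\big),\qquad G_i=(z_i+\rho\mathbb B)\cap\{-\delta\le g\le0\}.$$

For small $\gamma$, all $g_\omega$ lie in the given neighbourhood. Also $|G_i|\ge c\delta\rho^{m-1}$.

Take a grid of mesh $\varepsilon^{2m}$ in $Z$. Its points in $(z_i+2\rho\mathbb B)\cap\{g\ge-2\delta\}$ are said to have *type $i$*. For a polyhedron $K\subseteq Z$, let $\mathcal I(K)$ be the set of types occurring in $K$. If $K\subseteq\{g_\omega\le\varepsilon\}$, then $\omega$ vanishes on $\mathcal I(K)$.

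Polyhedra with $p$ rows produce at most $\varepsilon^{-Cp}$ different sets $\mathcal I(K)$. A uniformly random $\omega$ vanishes on a given set $\mathcal I$ with probability $2^{-\#\mathcal I}$. A union bound over $p\ge1$ therefore yields an $\omega$ with two properties:

- at least a third of its entries are zero;
- every $K\subseteq\{g_\omega\le\varepsilon\}$ with $p$ rows has $\#\mathcal I(K)\le Cp\log(1/\varepsilon)$.

Consider such a $K$. The points of $K\cap G_i$ with $i\notin\mathcal I(K)$ lie within $\sqrt m\,\varepsilon^{2m}$ of the boundary of $K$, so their total volume is $O(\varepsilon^{2m})$. For the other indices we use Lemma 4.1, which applies because $g\le g_\omega$. Thus

$$\Big|K\cap\bigcup_iG_i\Big|\le Cp\log(1/\varepsilon)\,\delta^{1+d/2}\rho^{m-1-d}.$$

The sets $G_i$ with $\omega_i=0$ are feasible for $g_\omega$. Their total volume is at least $c\delta$, with $c$ independent of $A$. For large $A$, an $\varepsilon$-model of $g_\omega$ must cover half of this volume. Its size is therefore at least $c\,\varepsilon^{-d/2-(m-1-d)/s}/\log(1/\varepsilon)$. It remains to note that $d/2+(m-1-d)/s\ge\kappa_s-\frac12$. □

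If $g$ is $C^\infty$, we may optimize over $s$ in i). Both exponents are then $\nu/2+o(m)$, with an error term that depends only on $m$.

## 5 Application

In the reservoir model of [1, Section 5], the inflows over $T$ periods are $e^{\xi_1},\dots,e^{\xi_T}$, with $\xi$ Gaussian. The two bounds on the final water level read

$$\sum_{t=1}^Te^{z_t}\le\bar c(x),\qquad\sum_{t=1}^Te^{z_t}\ge\underline c(x),$$

where $\bar c$ and $\underline c$ are affine in the releases $x$. Consider each constraint separately, on a cube whose interior meets its boundary surface.

The overflow constraint is separable and strongly convex on the cube. Theorem 4.1 i) gives the exponent $k-1+\lceil T/k\rceil/2$, where $k=1$ is the usual cutting-plane model. The shortage constraint has $\nu=T$, so Theorem 4.2 i) rules out any exponent below $(T-1)/2$.

| $T$ | Overflow, $k=1$ | Overflow, best $k$ | Shortage, lower bound |
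|---|---|---|---|
| 12 | 6 | 4 | 5.5 |
| 24 | 12 | 6 | 11.5 |
| 48 | 24 | 9 | 23.5 |
| 168 | 84 | 17.5 | 83.5 |

It is the shortage constraint that makes a union necessary, and its cutting-plane model has an exponent within $1/2$ of the optimum. The large saving occurs for the convex constraint. The table compares exponents only and does not predict running times at a given accuracy.

## 6 Concluding Remarks

For separable convex constraints with a positively curved point, unions of polyhedra bring the approximation exponent down to $(1+o(1))\sqrt{2m}$, and no further. For $C^\infty$ constraints with nonsingular Hessian, the exponent is half the number of concave directions, up to $o(m)$.

We have not determined the exact exponent in a given dimension. The bound with the sharp constant is informative only for very large $m$, and in moderate dimensions the bound from Proposition 3.1 is the stronger one. Our lower bounds also use the inclusion $U\subseteq\{g\le\varepsilon\}$. We do not know whether they persist for models that may violate it on a set of small probability.

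## References

1. van Ackooij, W., Javal, P., Pérez-Aros, P.: Derivatives of probability functions: unions of polyhedra and elliptical distributions. Set-Valued Var. Anal. **30**, 487–519 (2022)
2. van Ackooij, W., Morales-Poblete, D., Pérez-Aros, P., Villacís, D.: Approximating inequality systems within probability functions: studying implications for problems and consistency of first-order information. Preprint, Optimization Online (2025)
3. Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory **10**, 227–236 (1974)
4. Ludwig, M.: Asymptotic approximation of smooth convex bodies by general polytopes. Mathematika **46**, 103–125 (1999)
5. Arya, R., Arya, S., da Fonseca, G.D., Mount, D.M.: Optimal bound on the combinatorial complexity of approximating polytopes. arXiv:1910.14459
6. De, A., Nadimpalli, S., Servedio, R.A.: Gaussian approximation of convex sets by intersections of halfspaces. arXiv:2311.08575
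7. Gorodzha, Y., Hoehner, S., Kur, G.: Approximating the Euclidean ball by polytopes: surprising rates in high dimensions. arXiv:2610.34651
8. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. **26**, 193–205 (2001)
9. Hijazi, H., Bonami, P., Ouorou, A.: An outer-inner approximation for separable mixed-integer nonlinear programs. INFORMS J. Comput. **26**, 31–44 (2014)
10. Håstad, J., Jukna, S., Pudlák, P.: Top-down lower bounds for depth-three circuits. Comput. Complexity **5**, 99–112 (1995)
11. Paturi, R., Pudlák, P., Zane, F.: Satisfiability coding lemma. Chicago J. Theoret. Comput. Sci., Article 11 (1999)
12. Lubin, M., Vielma, J.P., Zadik, I.: Mixed-integer convex representability. Math. Oper. Res. **47**, 720–749 (2022)
13. Yarotsky, D.: Error bounds for approximations with deep ReLU networks. Neural Netw. **94**, 103–114 (2017)
14. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
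15. Harsha, P., Jain, R., McAllester, D., Radhakrishnan, J.: The communication complexity of correlation. IEEE Trans. Inform. Theory **56**, 438–449 (2010)
16. Cover, T.M., Thomas, J.A.: Elements of Information Theory, 2nd edn. Wiley (2006)
17. De Loera, J.A., Rambau, J., Santos, F.: Triangulations. Springer (2010)
18. Matoušek, J.: Lectures on Discrete Geometry. Springer (2002)
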